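# Learning to Route with End-to-End Feedback: The Value of Knowing the Gap

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how far instance-dependent regret bounds for stochastic shortest path routing with end-to-end feedback can be improved. The answer depends polynomially on what is known about the minimum gap $\Delta_{\min}$. Consider acyclic networks with $d$ links and at most $l_0$ hops per path, and a learner who is given a number $\Delta_0\le\Delta_{\min}$, possibly zero. For small gaps and long horizons $T$, the optimal regret over such networks is

$$\frac{d}{\Delta_{\min}}\left(\ln T+\min\left\{l_0,\frac{\Delta_{\min}}{\Delta_0}\right\}\right),$$

up to a constant factor in the first term and a factor polylogarithmic in $d$ in the second. We prove the lower bound and match it on every acyclic network with a polynomial-time algorithm. Knowing the gap can therefore save a factor of almost $d$. The saving comes from the networked structure: on general binary action sets, regret $\Omega(d^2/\Delta_{\min})$ can be forced even when the gap is known exactly.

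## 1. Introduction

We consider a Decision Maker (DM) who routes $T$ packets across a network with $d$ links of unknown mean delay. After each packet, the DM sees only the total delay of the chosen path. This is the situation in an overlay network whose underlay nodes do not report measurements. Performance is measured by the regret against the path of least mean delay. Instance-dependent bounds express this regret through the minimum gap $\Delta_{\min}$ between the two best paths.

Zhu and Modiano [1] give efficient algorithms for this problem. Their Explore-then-Commit algorithm is told $\Delta_{\min}$, and their Top-Two Comparison algorithm is not. On identifiable networks, both have regret $O((d^2\ln T+d^3)\Delta_{\max}/\Delta_{\min}^2)$, where $\Delta_{\max}$ is the largest gap. This suggests that adaptive exploration can replace knowledge of the gap. The correct instance-dependent lower bound is left unresolved in [1].

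Methods based on experimental design [4, 5] improve the main term to $O(d\ln(KT)/\Delta_{\min})$ for $K$ paths, again without knowing the gap. However, $\ln K$ can be linear in $d$. The bound then contains a term $d^2/\Delta_{\min}$ that dominates until $T$ is exponential in $d$. Asymptotic lower bounds [3] say nothing about this term. We therefore ask:

*Is the quadratic term necessary in a network, and does the answer change when the DM has information about the gap?*

The answer to both parts is yes. Suppose the DM knows that $\Delta_{\min}\ge\Delta_0$. Let $l_0$ be the largest number of hops on a path, and put $\kappa=\min\{l_0,\Delta_{\min}/\Delta_0\}$. Our contributions are the following.

- We prove a lower bound of order $(d/\Delta_{\min})(\ln T+\kappa/\ln(2\kappa))$. With no information about the gap, this reaches $d^2/(\Delta_{\min}\ln d)$.
- We give an efficient algorithm for all acyclic networks whose main regret term is $O((d/\Delta_{\min})(\ln T+\kappa\ln^2 d))$. When the gap is known within a constant factor, this term depends on neither the number of paths nor their length. To our knowledge, no such bound was available even for inefficient algorithms.
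- We show that this improvement requires a network. If the DM is confined to a suitable subset of the paths, the regret is $\Omega(d^2/\Delta_{\min})$ even when the gap is known exactly.

Table 1 summarizes the extreme cases.

| Action set | Gap known | Gap unknown |
|---|---|---|
| All paths of an acyclic network | $d/\Delta_{\min}$ (Theorems 1, 7) | $d^2/\Delta_{\min}$ (Theorems 1, 7) |
| Arbitrary subset of $\{0,1\}^d$ | $d^2/\Delta_{\min}$ (Theorem 8, [4]) | $d^2/\Delta_{\min}$ (Theorem 8, [4]) |

*Table 1: Optimal instance-dependent regret on the hardest action set of each kind, for small gaps, up to factors polylogarithmic in $d$ and $T$.*

Section 2 sets up the model, and Section 3 presents the lower bound. Section 4 develops the exploration scheme that the algorithm of Section 5 uses. Section 6 treats general action sets. Sections 7 and 8 discuss related work and conclude. All proofs are in Appendix A.

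## 2. Problem Formulation

### 2.1 Notation

We write $[n]=\{1,\dots,n\}$ and identify a path with its incidence vector in $\{0,1\}^d$. The pseudo-inverse of a matrix $V$ is $V^\dagger$. Total variation distance and relative entropy are denoted by TV and KL. The symbols $O(\cdot)$ and $\Omega(\cdot)$ hide absolute constants only. We set $x/0=\infty$ for $x>0$.

### 2.2 Model

Let $G$ be a directed acyclic network with $d$ links, each lying on some source-destination path. Parallel links are allowed. Let $\mathcal A$ be the set of source-destination paths, with $|\mathcal A|\ge2$, and let $l_0=\max_{a\in\mathcal A}\|a\|_1$. An *instance* is a mean delay vector $\mu\in[0,1]^d$ with a unique shortest path $a_*$. Define

$$\Delta(a)=\langle a-a_*,\mu\rangle\le l_0,\qquad \Delta_{\min}=\min_{a\ne a_*}\Delta(a).$$

In round $t\in[T]$, where $T\ge2$, the DM picks $a_t\in\mathcal A$ and observes $L_t=\langle a_t,\mu\rangle+\eta_t$. The noise $\eta_t$ is centered and 1-sub-Gaussian given the past and $a_t$. This is the model of [1] with noise level $R=1$. Our lower bounds use independent $\mathcal N(0,1)$ noise and hold for randomized policies. The regret is

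$$\mathrm{Regret}_T=\sum_{t=1}^T\Delta(a_t).$$

The DM knows $G$, $T$, and a number $\Delta_0\ge0$ such that $\Delta_{\min}\ge\Delta_0$. The two settings of [1] correspond to $\Delta_0=\Delta_{\min}$ and $\Delta_0=0$.

### 2.3 Design Challenges and Solution Strategies

Before abandoning a part of the network, the DM must rule out every path through it. Two observations govern the cost of doing so.

- **Small advantages can accumulate.** A long route may be optimal because it gains a little at each of many stages. Excluding this possibility is almost as expensive as learning all the stages. This yields the lower bound.
- **A known gap is a local guarantee.** Replacing any part of $a_*$ by a different subpath with the same endpoints costs at least $\Delta_0$. The costs of disjoint replacements add up. A coarse estimate of end-to-end delays can therefore get only a few local comparisons along $a_*$ wrong. This yields the algorithm.

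## 3. Lower Bound: The Price of an Uncertain Gap

### 3.1 Design Intuitions

A *chain* consists of $m$ stages in series, each formed by two parallel links. Suppose the two links of stage $i$ have mean delays

$$\frac12+\frac bm-w_i\qquad\text{and}\qquad\frac12+\frac bm+w_i. \tag{1}$$

The best path through the chain has delay $m/2+b-\|w\|_1$. To compare the chain with another route, the DM must in effect estimate $\|w\|_1$.

We make this hard using priors with matching moments, following Cai and Low [10] and Meisami [9]. We also keep every $|w_i|$ away from zero. The hard instances then respect the DM's knowledge that $\Delta_{\min}\ge\Delta_0$.

### 3.2 Design Details

Let $G_{k,m}$ consist of $k+1$ chains in parallel, numbered $0,\dots,k$. It has $2m(k+1)$ links, and every path has $m$ hops. Fix $\Delta>0$. In chain 0, each stage has delays $1/2$ and $1/2+\Delta$. Every other chain has the form (1), and we call it

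- *slow* if $\|w\|_1\le b-\Delta$;
- *fast* if $\|w\|_1\ge b+\Delta$ and $\min_i|w_i|\ge\Delta/(2m)$.

Let $T_j$ be the number of packets sent through chain $j$. If chains $1,\dots,k$ are all slow, then

$$\Delta_{\min}=\Delta,\qquad \mathrm{Regret}_T\ge\Delta\sum_{j=1}^kT_j. \tag{2}$$

If chain $j$ is fast and the other $k-1$ are slow, then

$$\Delta_{\min}\ge\Delta/m,\qquad \mathrm{Regret}_T\ge\Delta(T-T_j). \tag{3}$$

### 3.3 Regret Analysis

As usual for instance-dependent lower bounds, we must exclude policies that fail badly on other instances.

**Theorem 1.** *There is an absolute constant $c>0$ with the following property. Let $l\ge1$ and $d\ge4l$ be integers, let $0<\Delta\le1/6$ and $0\le\Delta_0\le\Delta$, and let $T\ge(8d/\Delta)^8$. Put*

$$\kappa=\min\{l,\Delta/\Delta_0\},\qquad m=\lfloor\kappa\rfloor,\qquad k=\lfloor d/(2m)\rfloor-1,$$

*so that $G_{k,m}$ has at most $d$ links and at most $l$ hops per path. Suppose a policy on $G_{k,m}$ has expected regret at most $T^{3/4}$ on every instance with $\Delta_{\min}\ge\Delta/\kappa$. Then on some instance with $\Delta_{\min}=\Delta$,*

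$$\mathbb E[\mathrm{Regret}_T]\ge\frac{c\,d}{\Delta}\left(\ln T+\frac{\kappa}{\ln(2\kappa)}\right).$$

*Proof.* See Appendix A.2. The main ingredient is the following pair of priors. ∎

**Lemma 2.** *There is an absolute constant $c_1>0$ such that, for every even $q\ge2$, there exist $\gamma\in[c_1/q,1]$ and distributions $\rho_0,\rho_1$ on $\{v:\gamma\le|v|\le2\}$ that have equal moments up to order $q$ and satisfy*

$$\mathbb E_{\rho_1}|v|-\mathbb E_{\rho_0}|v|\ge\gamma.$$

*Proof.* See Appendix A.1. ∎

**Remark 1.** Since $\Delta/\kappa\ge\Delta_0$, the hypothesis of Theorem 1 concerns only instances that agree with the DM's knowledge. The policy may also depend on $\Delta$. A correct guess of the gap therefore does not help if the policy must remain safe when the guess is wrong.

## 4. Exploration Flows

The algorithms of [1] explore a fixed basis of paths uniformly. To match Theorem 1, the DM must spend fewer packets on worse paths. We do this in two steps. The first chooses how much traffic each link should carry, given a price for each path.

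**Lemma 3.** *Let $\hat g:\mathcal A\to(0,\infty)$ and $\lambda>0$. There are weights $F_a\ge0$ whose flow $f=\sum_aF_aa$ is positive on every link and satisfies*

$$\sum_aF_a\,\hat g(a)=\lambda d,\qquad \sum_{e\in a}\frac1{f_e}\le\frac{2\hat g(a)}\lambda\quad\text{for all }a\in\mathcal A.$$

*They can be found with $O(d\ln d)$ minimizations over $\mathcal A$ of $\hat g$ plus a linear function.*

*Proof.* See Appendix A.3. ∎

The second step turns the flow into a schedule of packets. The resulting accuracy is, up to a constant factor, what one would get from $f_e$ separate measurements of each link $e$.

**Lemma 4.** *Let $f=\sum_aF_aa$ be positive on every link, with $F_a\ge0$. From $f$, one can compute in $\mathrm{poly}(d)$ arithmetic operations a list of paths with multiplicities such that, on every instance:*

1. *routing these packets incurs regret at most $\sum_aF_a\Delta(a)+d^2l_0$;*
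2. *the least squares estimate $\hat\mu$ computed from these packets has an error $\langle a,\hat\mu-\mu\rangle$ that is sub-Gaussian with variance proxy $2\sum_{e\in a}1/f_e$, for each $a\in\mathcal A$.*

*Proof.* See Appendix A.4. ∎

Neither lemma requires the network to be identifiable.

## 5. Merge-and-Compare Algorithm: A Matching Upper Bound

### 5.1 Design Intuitions

A *segment* is a nonempty directed path between two nodes. A *dictionary* is a set of segments that contains all single links. Suppose we have a dictionary of polynomial size in which $a_*$ is a concatenation of at most $H$ segments. There are only $e^{O(H\ln d)}$ such concatenations. Estimating the competitive ones to accuracy $\varepsilon$ should therefore cost regret about $dH\ln d/\varepsilon$. For $\varepsilon\approx H\Delta_0$ this is $d\ln d/\Delta_0$, whatever the value of $H$.

This accuracy may be far too coarse to identify $a_*$, but it suffices to shorten its description. For every pair of nodes, add to the dictionary the empirically best concatenation of two segments between them. Now group the segments of $a_*$ into consecutive pairs. Each pair that is not selected loses to a competitor that is worse by at least $\Delta_0$. These losses add up along a single path, on which the total estimation error is a small multiple of $H\Delta_0$. So most pairs are selected, and $H$ shrinks by a constant factor.

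The DM never needs to know which pairs were selected correctly. Instead of imposing a hard limit on the number of segments, it charges a toll for each segment used.

### 5.2 Design Details

The Merge-and-Compare (MC) algorithm runs in epochs. Epoch $j$ has a dictionary $\mathcal S_j$. Let $h_j(a)$ be the least number of segments of $\mathcal S_j$ whose concatenation is $a$. The parameters are

$$\varepsilon_j=32\,l_0^2\left(\frac34\right)^j,\qquad H_j=\max\left\{8,\min\left\{l_0,\frac{\varepsilon_j}{\Delta_0}\right\}\right\},$$

$$\lambda_j=\frac{2^{15}}{\varepsilon_j}\Big(H_j\ln(2|\mathcal S_j|)+\ln(2T^2)\Big).$$

Note that $\frac34H_j\le H_{j+1}\le H_j$.

> **Algorithm 1: Merge-and-Compare**
>
> **Input:** $G$, $T$, $\Delta_0$.
>
> **Initialization:** $\hat\mu_0=0$, and $\mathcal S_0=\mathcal S_1$ is the set of links.
>
> **For** epoch $j=1,2,\dots$, until $T$ packets have been sent:
>
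> 1. **Price.** Let $\hat a_j$ minimize $u_j(a)=\langle a,\hat\mu_{j-1}\rangle+\varepsilon_jh_j(a)/H_j$. Set $\hat g_j(a)=u_j(a)-u_j(\hat a_j)+2\varepsilon_j$.
> 2. **Compare.** If $\hat g_j(a)>6\varepsilon_j$ for every $a\ne\hat a_j$, send all remaining packets on $\hat a_j$.
> 3. **Explore.** Apply Lemma 3 to $(\hat g_j,\lambda_j)$ and route the schedule of Lemma 4. Compute $\hat\mu_j$ from these packets alone. Then send $\lceil\lambda_jd/\varepsilon_j\rceil$ packets on $\hat a_j$.
> 4. **Merge.** Set $\mathcal S_{j+1}=\mathcal S_j$. If $H_{j+1}<H_j$, consider each pair of nodes joined by a concatenation of two segments of $\mathcal S_j$, and add to $\mathcal S_{j+1}$ one such concatenation of least delay under $\hat\mu_j$.

### 5.3 Efficient Implementation

If $H_{j+1}<H_j$, the definition of $H_j$ gives

$$8<\frac{\varepsilon_j}{\Delta_0}<\frac43H_j\le\frac43l_0. \tag{4}$$

Thus only $O(\ln(2l_0))$ epochs enlarge the dictionary, each by at most $d^2$ segments. In particular, $\ln(2d)\le\ln(2|\mathcal S_j|)=O(\ln d)$.

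Form the acyclic graph that has one arc for each segment of $\mathcal S_j$, with toll $\varepsilon_j/H_j$ on every arc. Minimizing $u_j$ plus a linear function is a shortest path problem in this graph. This implements Step 1 and Lemma 3.

Step 2 uses the top-two device of [1]. Every other path misses some link of $\hat a_j$. For each such link, we delete the arcs whose segments contain it and solve again. Planning an epoch therefore takes $\mathrm{poly}(d)$ arithmetic operations.

### 5.4 Regret Analysis

Define the *penalized gap*

$$g_j(a)=\Delta(a)+\varepsilon_j\left(1+\frac{h_j(a)}{H_j}\right)$$

and the event

$$E_j=\left\{|\langle a,\hat\mu_j-\mu\rangle|\le\frac{g_j(a)}{32}\ \text{ for all }a\in\mathcal A\right\}.$$

The first lemma shows that merging shortens the description of the optimal path.

**Lemma 5.** *If $h_j(a_*)\le H_j$ and $E_j$ holds, then $h_{j+1}(a_*)\le H_{j+1}$.*

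*Proof.* See Appendix A.5. ∎

The second shows that accuracy carries over from one epoch to the next.

**Lemma 6.** *If $h_j(a_*)\le H_j$ and $E_{j-1}$ holds, then $\frac12g_j\le\hat g_j\le3g_j$ on $\mathcal A$. Given any such history, the probability that epoch $j$ computes $\hat\mu_j$ and $E_j$ fails is at most $T^{-2}$.*

*Proof.* See Appendix A.6. ∎

**Theorem 7.** *Consider any acyclic network and any instance with $\Delta_{\min}\ge\Delta_0$, and put $\kappa=\min\{l_0,\Delta_{\min}/\Delta_0\}$. The expected regret of the MC algorithm satisfies both of the following bounds.*

- *Instance-dependent regret:*

$$O\left(\frac d{\Delta_{\min}}\Big(\ln T+\kappa\ln d\,\ln\frac{2l_0}\kappa\Big)+d^2l_0\ln\frac{2l_0^2}{\Delta_{\min}}\right).$$

- *Worst case regret:*

$$O\left(\sqrt{dT(l_0\ln d+\ln T)}+d^2l_0\ln(dT)\right).$$

*Proof.* See Appendix A.7. ∎

**Remark 2.** Let $\Delta_{\min}\le1/(6dl_0)$ and $T\ge(Cd/\Delta_{\min})^8$ for a large absolute constant $C$. The last term of the instance-dependent bound is then absorbed by the first. The worst case bound is at most $T^{3/4}$, so MC satisfies the hypothesis of Theorem 1. For every $\Delta_0$, the two theorems thus match within a constant factor in the $\ln T$ term and within $O(\ln^3d)$ in the $\kappa$ term.

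**Remark 3.** In [1], the semi-bandit lower bound $\Omega(dl_0\ln T/\Delta_{\min})$ of [2] serves as a benchmark. The instances behind it have perfectly correlated link delays, so their end-to-end noise has scale $l_0$. At a fixed noise level, Theorem 7 shows that $l_0$ and $\ln T$ enter as a sum.

## 6. General Action Sets

Lemma 5 uses the fact that exchanging subpaths with common endpoints produces another admissible path. Without this property, knowledge of the gap need not remove the quadratic term.

**Theorem 8.** *For every even $d\ge48$, there is a subset of the paths of a chain with $d$ links that has the following property when it is used as the action set. For every $\Delta\in(0,1]$, every $T$ and every policy, some instance with $\Delta_{\min}=\Delta$ has*

$$\mathbb E[\mathrm{Regret}_T]\ge\frac12\min\left\{T\Delta,\ \frac{d^2}{2^{14}\Delta}\right\}.$$

*Here the gap and the regret refer to the restricted action set, and the policy may depend on $\Delta$.*

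*Proof.* We apply Fano's inequality to an error-correcting code. See Appendix A.8. ∎

## 7. Related Works

Instance-dependent lower bounds go back to Lai and Robbins [12]. Lattimore and Szepesvári [3] found the optimal coefficient of $\ln T$ for linear bandits. Finite-time bounds based on experimental design carry an additional term governed by the number of actions [4, Chapter 22] or by a Gaussian width [5]. Weighting a design by estimated gaps is an idea from [5], and the iteration in Lemma 3 adapts the standard one for optimal design [13]. For routing, Ito et al. [6] obtain logarithmic regret together with adversarial guarantees.

Maiti et al. [7] give an efficient, nearly minimax optimal algorithm for adversarial routing, so the worst case rate in Theorem 7 is not new up to logarithmic factors. They sample paths from the Markov chain of a flow, as we do in Lemma 4. They also shorten paths with shortcuts, which depend only on the graph. Our dictionary is learned from noisy data and has to shorten only the unknown optimal path. It is related to repeated squaring and hop sets in parallel shortest path algorithms [14].

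The closest work to Theorem 1 concerns estimating the optimal value of a linear bandit. Answering a question of Maiti, Xu and Jamieson [8], Meisami [9] showed that this takes $\Theta(m^2/(\varepsilon^2\ln m))$ samples on the $m$-dimensional cube. The proof combines the priors of [10] with a coordinate-by-coordinate hybrid argument, and we use the same argument. We add priors that respect a gap constraint, a sum over parallel chains, and the passage to regret.

For ordinary multi-armed bandits, knowing only the gap has a modest effect. With two arms, it changes the constant in front of $\ln T$ [15, 16], and in best arm identification it saves an iterated logarithm [17]. We are not aware of an earlier result in which it saves a polynomial factor in routing regret.

## 8. Conclusion

We have characterized the instance-dependent regret of routing with end-to-end feedback as a function of how well the gap is known. The leading term is $d\ln T/\Delta_{\min}$. Underestimating the gap by a factor $\kappa$ adds about $d\kappa/\Delta_{\min}$, until $\kappa$ reaches the path length. The lower bound is attained on parallel chains, and we do not claim it for every topology. The exact polylogarithmic factor remains open, as does the optimal regret for large gaps, where the rounding term in Theorem 7 matters.

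## Appendix A. Proofs

### A.1 Proof of Lemma 2

Let $\gamma\in(0,1]$ be the error of the best uniform approximation of $|u|$ on $[-1,1]$ by polynomials of degree at most $q$. We use two published facts.

- By Bernstein [11], $q\gamma$ tends to a positive limit along even $q$. Hence $\gamma\ge c_1/q$ for an absolute $c_1>0$.
- By Cai and Low [10, Lemma 1], there are distributions $\nu_0,\nu_1$ on $[-1,1]$ with equal moments up to order $q$ and $\mathbb E_{\nu_1}|u|-\mathbb E_{\nu_0}|u|=2\gamma$.

For $x\in\{0,1\}$, let $\rho_x$ be the law of $v=\pm\sqrt{u^2+\gamma^2}$, where $u\sim\nu_x$ and the sign is independent and uniform. Then $\gamma\le|v|\le2$. The odd moments of $v$ vanish. For $2r\le q$, the power $v^{2r}=(u^2+\gamma^2)^r$ is a polynomial of degree at most $q$ in $u$, so these moments agree as well. Finally, $|u|\le|v|\le|u|+\gamma$ gives

$$\mathbb E_{\rho_1}|v|-\mathbb E_{\rho_0}|v|\ge2\gamma-\gamma=\gamma.\qquad∎$$

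### A.2 Proof of Theorem 1

Since $d\ge4m$, we have $k\ge d/(6m)$. Put $\beta=2T^{-1/4}/\Delta$. The condition on $T$ gives $1/(4\beta)\ge T^{1/8}$, and in particular $\beta\le1/4$.

The instances in (2) and (3) have $\Delta_{\min}\ge\Delta/m\ge\Delta/\kappa$. By the hypothesis on the policy and Markov's inequality, for each $j\in[k]$,

$$\Pr(T_j>T/2)\le\beta\ \text{ in case (2)},\qquad\Pr(T_j\le T/2)\le\beta\ \text{ in case (3)}. \tag{5}$$

It suffices to prove the two terms of the bound separately.

**1. The logarithmic term.** Let $P_0$ be the law of the history when chains $1,\dots,k$ have $b=\Delta$ and $w=0$. These chains are slow. Fix $j\in[k]$. For $\sigma\in\{\pm1\}^m$, let $P_\sigma$ be the law after changing chain $j$ to $w=2\Delta\sigma/m$, which makes it fast. All link means lie in $[0,1]$ because $\Delta\le1/6$.

The Bretagnolle–Huber inequality [4, Theorem 14.2] states that $P(E)+Q(E^c)\ge\frac12e^{-\mathrm{KL}(P\|Q)}$ for every event $E$. Together with (5), it gives

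$$\mathrm{KL}(P_0\|P_\sigma)\ge\ln\frac1{4\beta}\ge\frac{\ln T}8.$$

Encode a path through chain $j$ by $x\in\{\pm1\}^m$, so that its mean delay is $m/2+b-\langle x,w\rangle$. The chain rule for relative entropy gives

$$\mathrm{KL}(P_0\|P_\sigma)=\frac{2\Delta^2}{m^2}\,\mathbb E_0\sum_{t:\ a_t\text{ in chain }j}\langle x_t,\sigma\rangle^2.$$

The average of the right side over $\sigma$ is $2\Delta^2\mathbb E_0[T_j]/m$. Hence $\mathbb E_0[T_j]\ge m\ln T/(16\Delta^2)$. By (2), the expected regret under $P_0$ is at least $d\ln T/(96\Delta)$.

**2. The term in $\kappa$.** If $m$ is below an absolute constant, this term is dominated by the first. So assume $m$ is large. Apply Lemma 2 with $q=2\lceil\log_2m\rceil$. We may assume $m\gamma^2\ge320$. Put

$$M_x=\mathbb E_{\rho_x}|v|,\qquad s=\frac{4\Delta}{m\gamma},\qquad b=\frac{sm(M_0+M_1)}2,\qquad\tau=\left\lfloor\frac q{100s^2}\right\rfloor.$$

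Let $\Pi_x$ be the law of $w=s(v_1,\dots,v_m)$ with independent $v_i\sim\rho_x$. All link means lie in $[0,1]$, since $b/m+|w_i|\le4s\le1/2$. Also, $\tau\le m^3/\Delta^2\le T/2$.

*The priors give slow and fast chains.* The mean of $\|w\|_1$ is at most $b-2\Delta$ under $\Pi_0$ and at least $b+2\Delta$ under $\Pi_1$. Since $|v_i|\in[0,2]$, its variance is at most $ms^2\le\Delta^2/20$. Moreover, $|w_i|\ge s\gamma=4\Delta/m$. By Chebyshev's inequality,

$$\Pi_0(\text{slow})\ge\frac{19}{20},\qquad\Pi_1(\text{fast})\ge\frac{19}{20}.$$

Let $\Pi_0'$ and $\Pi_1'$ be the priors conditioned on these respective events. Then $\mathrm{TV}(\Pi_x,\Pi_x')\le1/20$.

*One coordinate is hard to test.* Let $Z_1,\dots,Z_\tau$ be independent $\mathcal N(sv,1)$ given $v$. We claim that their joint laws under $v\sim\rho_0$ and $v\sim\rho_1$ are within total variation $3^{-q}$.

This is trivial for $\tau=0$. Otherwise $Y=\tau^{-1/2}\sum_rZ_r$ is sufficient. Given $v$, it has law $\mathcal N(\theta,1)$ with $\theta=s\sqrt\tau\,v$ and $|\theta|\le\sqrt q/5$. Its density relative to $\mathcal N(0,1)$ is $\sum_{r\ge0}\theta^r\mathrm{He}_r(Y)/r!$. The Hermite polynomials satisfy $\mathbb E|\mathrm{He}_r|\le\sqrt{r!}$ under $\mathcal N(0,1)$. The terms with $r\le q$ agree under the two priors. Using $r!\ge(r/e)^r$, the total variation is at most

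$$\sum_{r>q}\frac{(\sqrt q/5)^r}{\sqrt{r!}}\le\sum_{r>q}\left(\frac{\sqrt e}5\right)^r\le3^{-q}.$$

*One chain is hard to test.* This is the hybrid argument of [9], applied up to a stopping time. Fix all parameters except coordinate $w_i$ of chain $j$. Given independent $Z_1,\dots,Z_\tau\sim\mathcal N(w_i,1)$, we can simulate the policy until the horizon ends or it asks to send a $(\tau+1)$-th packet through chain $j$. Indeed, the delay of the $r$-th packet through that chain can be generated as a known number plus or minus $Z_r$. All other delays have known laws. The simulation determines whether $T_j\le\tau$.

Switching the prior of one coordinate thus changes $\Pr(T_j\le\tau)$ by at most $3^{-q}$. Switching the whole chain from $\Pi_0$ to $\Pi_1$ changes it by at most $m3^{-q}\le1/m\le1/20$. Switching from $\Pi_0'$ to $\Pi_1'$ therefore changes it by at most $3/20$.

*Conclusion.* Draw chains $1,\dots,k$ independently from $\Pi_0'$. If chain $j$ were drawn from $\Pi_1'$ instead, (5) would give $\Pr(T_j\le\tau)\le\beta$. So under our prior, $\Pr(T_j\le\tau)\le\beta+3/20\le1/2$, and

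$$\mathbb E[T_j]\ge\frac{\tau+1}2\ge\frac{qm^2\gamma^2}{3200\Delta^2}\ge\frac{c_1^2m^2}{3200\,q\,\Delta^2}.$$

By (2) and $k\ge d/(6m)$, the regret averaged over the prior is $\Omega(dm/(\Delta\ln m))$. Every instance drawn has $\Delta_{\min}=\Delta$, and one of them attains the average. Since $\kappa/2\le m\le\kappa$, the theorem follows. ∎

### A.3 Proof of Lemma 3

Put $x_a=a/\hat g(a)$. For each link $e$, choose a path $a^e$ minimizing $\hat g$ among the paths through $e$. It can be found by giving $e$ a sufficiently negative weight. Start from $z=\frac1d\sum_ex_{a^e}$. While some path $a$ satisfies

$$\hat g(a)-\frac1{2d}\sum_{e\in a}\frac1{z_e}<0,$$

replace $z$ by $(1-\alpha)z+\alpha x_a$, where $\alpha=1/(4d)$.

In such a step, the ratios $r_e=x_{a,e}/z_e$ sum to more than $2d$. The product $\prod_ez_e$ is multiplied by

$$\prod_e(1-\alpha+\alpha r_e)\ge(1-\alpha)^d\Big(1+\alpha\sum_er_e\Big)\ge\frac34\cdot\frac32=\frac98.$$

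The vector $z$ is always a convex combination of the $x_a$, so $z_e\le1/\hat g(a^e)$. Initially $z_e\ge1/(d\,\hat g(a^e))$. The product can thus grow by a factor of at most $d^d$, and the loop stops after $O(d\ln d)$ steps.

Write the final vector as a convex combination $z=\sum_ap_ax_a$, and set $F_a=\lambda d\,p_a/\hat g(a)$. Then $\sum_aF_a\hat g(a)=\lambda d$ and $f=\lambda dz$. The stopping condition gives the required inequality. ∎

### A.4 Proof of Lemma 4

Let $n=\sum_aF_a$. Generate a random path $A$ from the source by leaving each node along a link $e$ with probability proportional to $f_e$. By flow conservation, $n\mathbb E[A]=f$.

**1. A variance inequality.** Fix $\theta\in\mathbb R^d$. Let $\phi(u)$ be the expected $\theta$-length of this walk from node $u$ to the destination, and let $\phi_0$ be its value at the source. For a link $e=(u,v)$, put $\delta_e=\theta_e+\phi(v)-\phi(u)$. By telescoping, every $a\in\mathcal A$ satisfies

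$$\langle a,\theta\rangle=\phi_0+\sum_{e\in a}\delta_e.$$

Along the random walk, the $\delta_e$ are martingale differences. Therefore

$$n\,\mathbb E\langle A,\theta\rangle^2=n\phi_0^2+\sum_ef_e\delta_e^2.$$

By the Cauchy–Schwarz inequality and $f_e\le n$,

$$\langle a,\theta\rangle^2\le\Big(\frac1n+\sum_{e\in a}\frac1{f_e}\Big)\,n\,\mathbb E\langle A,\theta\rangle^2\le\Big(2\sum_{e\in a}\frac1{f_e}\Big)\,\theta^\top\big(n\,\mathbb E[AA^\top]\big)\theta. \tag{6}$$

**2. The schedule.** By Carathéodory's theorem, some distribution $\pi$ on at most $d(d+1)/2+1\le d^2$ paths has the same second-moment matrix as $A$. It also has the same mean, which is the diagonal of that matrix.

To compute $\pi$, process the nodes in reverse topological order, keeping such a distribution for the walk from each node. At node $u$, prepend each outgoing link to the distribution stored at its head, and mix these with the transition probabilities. The mixture has the correct second moments and at most $d^3$ atoms. Gaussian elimination reduces it to at most $d^2$ atoms.

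Schedule each path $a$ in the support of $\pi$ exactly $\lceil n\pi(a)\rceil$ times. Since $\Delta(\cdot)$ is affine,

$$n\sum_a\pi(a)\Delta(a)=\langle f,\mu\rangle-n\langle a_*,\mu\rangle=\sum_aF_a\Delta(a).$$

Rounding up adds at most $d^2l_0$. This proves the first claim.

**3. The estimate.** Let $V=\sum_ta_ta_t^\top$ and $\hat\mu=V^\dagger\sum_ta_tL_t$, with sums over the schedule. Then $V\succeq n\mathbb E[AA^\top]$. By (6), each $a\in\mathcal A$ is orthogonal to the kernel of $V$. Taking $\theta=V^\dagger a$ in (6) gives $a^\top V^\dagger a\le2\sum_{e\in a}1/f_e$. Finally,

$$\langle a,\hat\mu-\mu\rangle=\sum_t(a^\top V^\dagger a_t)\,\eta_t.$$

The coefficients are fixed before the schedule starts, and their squares sum to $a^\top V^\dagger a$. This proves the second claim. ∎

### A.5 Proof of Lemma 5

If $H_{j+1}=H_j$, there is nothing to prove. Otherwise the merge step is executed, and (4) holds.

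Write $a_*$ as a concatenation of $h\le H_j$ segments of $\mathcal S_j$. Group them into consecutive pairs, with at most one segment left over. Call a pair *missed* if the concatenation selected in Step 4 for its endpoints differs from the corresponding part of $a_*$. Let $W$ be the number of missed pairs. Old segments stay in the dictionary, so

$$h_{j+1}(a_*)\le\lceil h/2\rceil+W. \tag{7}$$

Replace every pair by the concatenation selected for its endpoints. Since $G$ is acyclic, the result is a path $\tilde a\in\mathcal A$. By construction,

$$h_j(\tilde a)\le h,\qquad\langle\tilde a-a_*,\hat\mu_j\rangle\le0.$$

Making the replacement at one missed pair alone produces a path different from $a_*$, so it increases the true delay by at least $\Delta_0$. The increases from different pairs add up. Hence $\Delta(\tilde a)\ge W\Delta_0$.

On the other hand, $E_j$ gives

$$\Delta(\tilde a)\le\frac{g_j(\tilde a)+g_j(a_*)}{32}\le\frac{\Delta(\tilde a)+4\varepsilon_j}{32},$$

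so $\Delta(\tilde a)\le4\varepsilon_j/31$. With (4), this yields

$$W\le\frac4{31}\cdot\frac43H_j\le\frac3{16}H_j.$$

Since $H_j\ge8$, we also have $\lceil h/2\rceil\le(H_j+1)/2\le\frac9{16}H_j$. By (7), $h_{j+1}(a_*)\le\frac34H_j\le H_{j+1}$. ∎

### A.6 Proof of Lemma 6

**1. The prices are accurate.** Every segment of $\mathcal S_j$ consists of at most two segments of $\mathcal S_{j-1}$, so $h_{j-1}\le2h_j$. Also $H_{j-1}\ge H_j$ and $\varepsilon_{j-1}=\frac43\varepsilon_j$. Thus $g_{j-1}\le\frac83g_j$, and $E_{j-1}$ implies $|\langle a,\hat\mu_{j-1}-\mu\rangle|\le g_j(a)/12$.

Define $\tilde g(a)=u_j(a)-\langle a_*,\mu\rangle+\varepsilon_j$. Then

$$\tfrac{11}{12}\,g_j\le\tilde g\le\tfrac{13}{12}\,g_j.$$

We have $g_j\ge\varepsilon_j$ everywhere and $g_j(a_*)\le2\varepsilon_j$. Hence $\frac{11}{12}\varepsilon_j\le\min\tilde g\le\frac{13}6\varepsilon_j$. Since $\hat g_j=\tilde g-\min\tilde g+2\varepsilon_j$, it follows that

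$$\hat g_j\ge\tfrac{11}{12}g_j-\tfrac16\varepsilon_j\ge\tfrac12g_j,\qquad\hat g_j\le\tfrac{13}{12}(g_j+\varepsilon_j)\le3g_j.$$

**2. The new estimate is accurate.** Condition on the history before epoch $j$. This fixes $\mathcal S_j$, $g_j$ and the schedule. If the schedule does not fit within the horizon, $\hat\mu_j$ is never computed. Otherwise, by Lemmas 3 and 4, the error $\langle a,\hat\mu_j-\mu\rangle$ has variance proxy at most $4\hat g_j(a)/\lambda_j\le12g_j(a)/\lambda_j$. Therefore

$$\Pr\left(|\langle a,\hat\mu_j-\mu\rangle|>\frac{g_j(a)}{32}\right)\le2\exp\left(-\frac{\lambda_jg_j(a)}{2^{15}}\right)\le T^{-2}\,(2|\mathcal S_j|)^{-h_j(a)}.$$

The last step uses $g_j(a)\ge\varepsilon_j(1+h_j(a)/H_j)$ and the definition of $\lambda_j$. At most $|\mathcal S_j|^h$ paths have $h_j(a)=h$. A union bound gives failure probability at most $T^{-2}\sum_{h\ge1}2^{-h}=T^{-2}$. ∎

### A.7 Proof of Theorem 7

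The event $E_0$ always holds, because $\langle a,\mu\rangle\le l_0\le\varepsilon_0/32$. Since $\Delta_0\le l_0$, we have $H_1\ge l_0\ge h_1(a_*)$. At most $T$ epochs begin. By induction with Lemmas 5 and 6, with probability at least $1-1/T$, every epoch that begins satisfies

$$h_j(a_*)\le H_j,\qquad\tfrac12g_j\le\hat g_j\le3g_j. \tag{8}$$

The complementary event contributes at most $l_0$ to the expected regret. We assume (8) from now on.

By (8), $\hat g_j(a_*)\le6\varepsilon_j$, so the algorithm can commit only to $a_*$. If $\varepsilon_j<\Delta_{\min}/12$, then every $a\ne a_*$ has $\hat g_j(a)\ge\Delta(a)/2>6\varepsilon_j$, and the algorithm does commit. Hence every epoch that reaches Step 3 has

$$\varepsilon_j\ge\Delta_{\min}/12. \tag{9}$$

Since $\Delta(a)\le2\hat g_j(a)$, the schedule in Step 3 costs at most $2\lambda_jd+d^2l_0$. Since $\Delta(\hat a_j)\le4\varepsilon_j$, the packets sent on $\hat a_j$ cost at most $4\lambda_jd+l_0$. If $J$ epochs reach Step 3, then

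$$\mathrm{Regret}_T\le6d\sum_{j=1}^J\lambda_j+J(d^2+1)l_0. \tag{10}$$

**1. Instance-dependent regret.** By (9), $J=O(\ln(2l_0^2/\Delta_{\min}))$ and $\sum_{j\le J}1/\varepsilon_j\le48/\Delta_{\min}$. Counting epochs backward from $J$,

$$\sum_{j=1}^J\min\left\{\frac{l_0}{\varepsilon_j},\frac1{\Delta_0}\right\}\le\frac{12}{\Delta_{\min}}\sum_{i\ge0}\min\left\{l_0\left(\tfrac34\right)^i,\kappa\right\}=O\left(\frac\kappa{\Delta_{\min}}\ln\frac{2l_0}\kappa\right).$$

Now $H_j/\varepsilon_j\le8/\varepsilon_j+\min\{l_0/\varepsilon_j,1/\Delta_0\}$, and $\ln(2|\mathcal S_j|)=O(\ln d)$. As $1\le\kappa\le l_0$, we obtain

$$\sum_{j=1}^J\lambda_j=O\left(\frac{\ln T+\kappa\ln d\,\ln(2l_0/\kappa)}{\Delta_{\min}}\right).$$

Substituting into (10) gives the first bound.

**2. Worst case regret.** Put $\Lambda=l_0\ln d+\ln T$ and $n_j=\lambda_jd/\varepsilon_j$. Since $\lambda_j\varepsilon_j=O(\Lambda)$, we have $\lambda_jd=O(\sqrt{d\Lambda n_j})$. The definitions and Section 5.3 give $\lambda_j\le\lambda_{j+1}=O(\lambda_j)$, so $n_{j+1}\ge\frac43n_j$.

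Every epoch $j<J$ is completed, so $n_j\le T$. These epochs therefore contribute $O(\sqrt{d\Lambda T})$ to $d\sum_j\lambda_j$. The last epoch contributes $O(\lambda_{J-1}d)$ if $J>1$, and $\lambda_1d=O(d\ln(dT))$ if $J=1$. Finally, $n_j\ge\varepsilon_j^{-2}$ implies $J=O(\ln(dT))$. Substituting into (10) gives the second bound. ∎

### A.8 Proof of Theorem 8

Let $m=d/2$. Take a maximal binary linear code of length $m$ whose nonzero words all have weight at least $m/4$. By maximality, every word is at distance less than $m/4$ from the code. Hoeffding's inequality then shows that the code has at least $e^{m/8}$ words. Write it as $\mathcal C\subseteq\{\pm1\}^m$, and let $r\ge m/4$ be its minimum distance. The action set consists of the chain paths encoded by $\mathcal C$.

For $y\in\mathcal C$, use the delays (1) with $b=0$ and $w=\Delta y/(2r)$. A path at Hamming distance $i$ from $y$ has gap $i\Delta/r$. By linearity of the code, every such instance has $\Delta_{\min}=\Delta$. Also, $\|w\|_2\le2\Delta/\sqrt m$.

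For any $w'\in\mathbb R^m$, let $P_{w'}$ be the law of the first $n$ rounds when path $x$ has mean delay $m/2-\langle x,w'\rangle$. We bound the mutual information by comparison with a mixture, a standard device (see [18]). Let $\bar P$ be the mixture of the $P_{w'}$ over $w'\sim\mathcal N(0,\sigma^2I)$. Changing measure to $\mathcal N(w,\sigma^2I)$ inside the mixture and applying Jensen's inequality gives

$$\begin{aligned}\mathrm{KL}(P_w\|\bar P)&\le\mathrm{KL}\big(\mathcal N(w,\sigma^2I)\,\|\,\mathcal N(0,\sigma^2I)\big)+\mathbb E_{w'\sim\mathcal N(w,\sigma^2I)}\mathrm{KL}(P_w\|P_{w'})\\&=\frac{\|w\|_2^2}{2\sigma^2}+\frac{nm\sigma^2}2.\end{aligned}$$

The norm $\|w\|_2$ is the same for all $y$. Optimizing $\sigma$ bounds the right side by $\|w\|_2\sqrt{nm}\le2\Delta\sqrt n$.

Draw $y$ uniformly from $\mathcal C$. Its mutual information with the first $n$ rounds is then at most $2\Delta\sqrt n$. For $n\le m^2/(64\Delta)^2$, Fano's inequality and $m\ge24$ show that round $n+1$ uses the optimal path with probability at most

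$$\frac{m/32+\ln2}{m/8}\le\frac12.$$

At least $\min\{T,\ d^2/(2^{14}\Delta^2)\}$ rounds thus incur expected regret at least $\Delta/2$ each. Some $y\in\mathcal C$ attains the average. ∎
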